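# Ordinal Proportional Value Classification: A Sharp Threshold for Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proportional value classification (PVC) learns from label proportions by predicting the distribution of the number of positive instances in a bag. It treats the possible counts as unordered classes. We ask how much of their order a loss must use for the resulting non-convex risk to be trainable. To measure this, we apply $s$ cumulative sums, possibly fractional, to the prediction error before squaring it. The case $s=0$ is PVC with the mean squared error, and the limit $s\to3/2$ is proportion matching. For i.i.d. bags and their mixtures, we prove that the risk is free of spurious local minima at all bag sizes **if and only if $s\ge1/2$**. Below this threshold, class imbalance creates a local minimum at an almost completely over-smoothed classifier. Above it, the risk is quasar-convex with the optimal constant $s-1/2$, although the loss still vanishes only at hard predictions. We also show that any loss that ignores the order needs an exponentially large Lipschitz constant to give a comparable descent guarantee. Finally, we derive instance-level error bounds for stochastic gradient descent.

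## 1 INTRODUCTION

In learning from label proportions (LLP), a learner sees bags of instances and the class frequencies in each bag, and must classify single instances. The standard objective, proportion matching (Yu et al., 2014), compares the mean prediction in a bag with the observed frequency. It cannot tell a correct hard labeling of a bag from a constant prediction with the same mean. This failure is called over-smoothing.

Ma et al. (2026a) address it with proportional value classification (PVC). For each class, they compute the distribution of the count implied by the instance-level outputs. They then score that distribution with the cross-entropy or the mean squared error (MSE). The resulting objective is non-convex, and their guarantees concern its global minimizers. They remark that the counts admit an ordinal formulation, but adopt an unordered one for simplicity.

Does the order matter? For global minimizers it does not, since every strictly proper loss recovers the same count distribution. We show that it matters for optimization, and we determine how much of it is needed on a scale that runs from the MSE to proportion matching.

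The paper makes three contributions.

- **A sharp threshold.** On this scale, spurious local minima disappear exactly at half a cumulative sum. We also find the optimal quasar-convexity constant above the threshold (Theorems 1 and 2).
- **An exponential separation.** For bags of size $m$, every unordered loss has a ratio of Lipschitz constant to descent rate of at least $2^m/(8m)$. One cumulative sum achieves $4\sqrt m$ (Theorem 3).
- **A guarantee for training.** Over convex classes, stochastic gradient descent (SGD) recovers the instance-level posterior from any initialization, without clipping any probability (Theorem 4).

## 2 PRELIMINARY

**Bags and counts.** PVC treats each class against the rest, so we fix one class. Let $y\in\{0,1\}$ indicate it, and put $\eta(\boldsymbol x)=p(y=1\mid\boldsymbol x)$. A bag $\mathbf B=[\boldsymbol x_1,\dots,\boldsymbol x_m]$ is observed with its count $S=\sum_jy_j$. Different bags are i.i.d., and we make the following assumption throughout.

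**Assumption 1.** Each bag has a latent variable $Z$. Given $Z$, its instances are i.i.d. Given $Z$ and $\mathbf B$, the labels are independent, with $y_j\sim\mathrm{Bernoulli}(\eta(\boldsymbol x_j))$.

We speak of *i.i.d. bags* when $Z$ is constant. The assumption also covers the cluster bags of Ma et al. (2026a), and their $\boldsymbol\alpha$-first bags with deterministic labels, once these are idealized so that instances are drawn independently given the bag's Dirichlet weights. We write $\|h\|^2=\mathbb E\,h(\boldsymbol x_1)^2$.

**Proportional value classification.** A classifier is a measurable function $f:\mathcal X\to[0,1]$. It induces a count distribution $\boldsymbol g=(g_0,\dots,g_m)$ through

$$G_f(z)=\prod_{j=1}^m\big(1-f(\boldsymbol x_j)+f(\boldsymbol x_j)z\big)=\sum_{l=0}^m g_lz^l .$$

The PVC risk of a loss $\mathcal L$ is $R(f)=\mathbb E\,\mathcal L(\boldsymbol g,S)$.

**Stationary points.** Let $\langle\nabla R(f),h\rangle$ denote the derivative of $R$ at $f$ in direction $h$. A classifier $f$ is *stationary* in a convex class $\mathcal F$ if $\langle\nabla R(f),f'-f\rangle\ge0$ for all $f'\in\mathcal F$. Local minimizers with respect to $\|\cdot\|$ are stationary. A local minimizer or stationary point is *spurious* if it is not a global minimizer. The risk is *$\kappa$-quasar-convex* (Hardt et al., 2018; Hinder et al., 2020) if

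$$\langle\nabla R(f),f-\eta\rangle\ge\kappa\,\big(R(f)-R(\eta)\big)\quad\text{for all } f .$$

## 3 METHODOLOGY

We define the losses, express their risks through instance-level quantities, and locate the threshold. We then turn to computation.

### 3.1 Ordinal Proportional Value Classification

**Definition 1** (Loss of order $s$)**.** For $0\le s<3/2$, let $w_s(\omega)=\cot^{2s}(\omega/2)$ and

$$\mathcal L_s(\boldsymbol g,S)=\frac1\pi\int_0^\pi\Big|\sum_{l=0}^mg_le^{il\omega}-e^{iS\omega}\Big|^2w_s(\omega)\,d\omega .\tag{1}$$

We denote its risk by $R_s$ and put $\mathcal E_s(f)=R_s(f)-R_s(\eta)$.

By Parseval's identity, $\mathcal L_0$ is the MSE between $\boldsymbol g$ and the one-hot vector $\boldsymbol e_S$. Next, consider the cumulative sum that counts ties by one half, $M_l(\boldsymbol g)=\sum_{k<l}g_k+g_l/2$. It multiplies generating functions by $\frac{1+z}{2(1-z)}$, which has modulus $\frac12\cot(\omega/2)$ at $z=e^{i\omega}$. Hence

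$$\mathcal L_1(\boldsymbol g,S)=4\sum_{l=0}^m\big(M_l(\boldsymbol g)-M_l(\boldsymbol e_S)\big)^2 .\tag{2}$$

In this sense, $s$ is the number of cumulative sums applied to the error. Expanding Eq. (1) at $\omega=0$ gives

$$(3-2s)\,\mathcal L_s\to\frac8\pi\Big(\sum_jf(\boldsymbol x_j)-S\Big)^2\qquad\text{as } s\uparrow3/2,$$

which is squared proportion matching.

Every $\mathcal L_s$ penalizes over-smoothing. It vanishes only when $\boldsymbol g=\boldsymbol e_S$, that is, when all outputs are $0$ or $1$ and exactly $S$ of them are $1$. For $0<S<m$, no nonnegative loss that is convex in the outputs has this zero set. Such a loss would also vanish at the average of these hard labelings, which is the constant $S/m$.

**Example 1.** Take $m=2$. If $S=1$, the outputs $(\frac12,\frac12)$ match the proportion, but $\mathcal L_1=1/8$. If $S=0$, the outputs $(1,0)$ and $(1,1)$ both have $\mathcal L_0=2$, whereas $\mathcal L_1$ equals $2$ and $6$. Thus $\mathcal L_1$ detects both soft outputs and the size of a miscount.

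### 3.2 Bridging Classifier Error, Bag Size, and Frequency

In this subsection, bags are i.i.d. The general case follows by conditioning on $Z$. Define

$$a=\mathbb E f(1-\eta),\qquad b=\mathbb E(1-f)\eta,\qquad V=\mathbb Ef(1-f),\qquad V_0=\mathbb E\eta(1-\eta).$$

Put $\mu=a-b=\mathbb E(f-\eta)$, $c=4\sin^2(\omega/2)$, and $\phi_f=1-f+fe^{i\omega}$. Then

$$\begin{aligned}P&:=\mathbb E|\phi_f|^2=1-cV,\qquad Q:=\mathbb E|\phi_\eta|^2=1-cV_0,\\ \zeta&:=\mathbb E\phi_f\overline{\phi_\eta}=1-c\,\frac{a+b}2+i\mu\sin\omega .\end{aligned}\tag{3}$$

Note that $\zeta^k=\mathbb Ee^{i\omega W_k}$, where $W_k$ is a sum of $k$ independent steps equal to $1,-1,0$ with probabilities $a,b,1-a-b$. One step is a label sampled from $f$ minus the true label.

**Lemma 1.** *Let $F_k=P^k+Q^k-2\operatorname{Re}\zeta^k$. Then $0\le F_k\le k^2\omega^2$, $F_1=c\|f-\eta\|^2$, and*

$$\mathcal E_s(f)=\frac1\pi\int_0^\pi F_m\,w_s\,d\omega .\tag{4}$$

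Let a dot denote the derivative at $t=1$ along $f_t=\eta+t(f-\eta)$, and let a prime denote the derivative in $\omega$.

**Lemma 2.** *For $0<\omega<\pi$,*

$$\dot F_m=mP^{m-1}F_1+m(1-Q)F_{m-1}+m(F_m-F_{m-1}),\tag{5}$$

$$m(F_m-F_{m-1})=\tan(\omega/2)\,\big(F_m'+2m\mu\operatorname{Im}\zeta^{m-1}\big).\tag{6}$$

Both lemmas are proved in Appendix B.1. Eq. (5) says that moving away from $\eta$ acts like enlarging the bag, up to two nonnegative terms. Eq. (6) says that enlarging the bag acts like stretching the frequency axis, up to a drift term. The factor $\tan(\omega/2)$ cancels $w_s$ exactly at $s=1/2$.

### 3.3 Theoretical Analysis

The same constant appears on both sides of the threshold. It is a beta integral:

$$\lambda_{m,s}=\frac m\pi\int_0^\pi c\,\cos^{2m-2}(\omega/2)\,w_s\,d\omega=\frac{4\,\Gamma(\frac32-s)\,\Gamma(m+s-\frac12)}{\pi\,\Gamma(m)} .\tag{7}$$

For fixed $s$, it has order $m^{s-1/2}$. In particular, $\lambda_{m,1/2}=4/\pi$. The inequality $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$ gives $\lambda_{m,0}\ge1/\sqrt m$ and $\lambda_{m,1}\ge2\sqrt m$.

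**Absence of spurious minima.** Our main result needs no margin, no noise condition, and no lower bound on the outputs.

**Theorem 1.** *Let $1/2\le s<3/2$. For every bag size $m$ and every classifier $f$,*

$$\langle\nabla R_s(f),f-\eta\rangle\ \ge\ \Big(s-\frac12\Big)\mathcal E_s(f)+\lambda_{m,s}\|f-\eta\|^2 .\tag{8}$$

*Consequently, up to null sets, $\eta$ is the only stationary point in any convex class that contains it.*

*For $s>1/2$, no larger constant can replace $s-1/2$ uniformly in $m$, even if the last term is dropped. The constant $\lambda_{m,s}$ is optimal within a factor of two.*

*Proof Sketch (see Appendix B.2 for the full proof).* Integrate Eq. (5) against $w_s$. The first term supplies $\lambda_{m,s}\|f-\eta\|^2$. By Eq. (6), the last term becomes an integral against $\cot^{2s-1}(\omega/2)$, which is nonincreasing when $s\ge1/2$. Monotonicity makes the drift term nonnegative, and an integration by parts supplies $(s-\frac12)\mathcal E_s(f)$. □

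Summing Eq. (8) over classes gives the same conclusion for the one-versus-rest risk, whether or not the outputs are constrained to sum to one. The optimality statement also shows that, for $s>1/2$, the population risk is not convex in general, since convex functions are $1$-quasar-convex.

The usual ranked probability score uses ordinary cumulative sums and equals $(\mathcal L_0+\mathcal L_1)/4$. It lies outside our scale, and Appendix B.3 treats it separately.

**Proposition 1.** *The PVC risk of the ranked probability score satisfies $\langle\nabla R(f),f-\eta\rangle>0$ whenever $\|f-\eta\|>0$.*

**Over-smoothed minima below the threshold.** For smaller $s$, spurious minima occur whenever the classes are imbalanced and the bags are large.

**Theorem 2.** *Let $0\le s<1/2$. Fix any distribution in which $Z$ takes finitely many values and $\mathbb E[\eta\mid Z]\ne1/2$ for each of them. For all sufficiently large $m$, the risk $R_s$ over all classifiers has a spurious local minimizer $f^\dagger$ with*

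$$\|f^\dagger-\tfrac12\|^2=O(m^{s-1/2}).$$

The proof is in Appendix B.4. With three or more classes and i.i.d. bags, at least one of the one-versus-rest problems is imbalanced. The minimizer approaches the constant $1/2$, which is the output of a sigmoid with zero logits. Mixtures with overall prior $1/2$ are also covered, so initializing at the overall prior need not avoid it.

**The cost of ignoring the order.** The difficulty extends beyond quadratic losses. Call $\mathcal L$ *unordered* if its value is unchanged when one permutation of $\{0,\dots,m\}$ is applied to both the coordinates of $\boldsymbol g$ and the target. Call it *$\Lambda$-Lipschitz* if $|\mathcal L(\boldsymbol g,l)-\mathcal L(\boldsymbol g',l)|\le\Lambda\|\boldsymbol g-\boldsymbol g'\|_1$. Say that it has *descent rate* $\lambda$ if, for all i.i.d. bag distributions, all $f$, and all $t\in[0,1]$,

$$R(f)-R(f_t)\ge\frac\lambda2\big(\|f-\eta\|^2-\|f_t-\eta\|^2\big).\tag{9}$$

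The ratio $\Lambda/\lambda$ is unchanged by rescaling the loss.

**Theorem 3.** *Let $\mathcal L$ be unordered and $\Lambda$-Lipschitz. For i.i.d. bags and every classifier $f$,*

$$|R(f)-R(1-f)|\le2\Lambda\Big(e^{-m(\mathbb Ef-\mathbb E\eta)^2/2}+e^{-m(1-\mathbb Ef-\mathbb E\eta)^2/2}\Big).\tag{10}$$

*If $\mathcal L$ has descent rate $\lambda>0$, then $\Lambda/\lambda\ge2^m/(8m)$. In contrast, $\mathcal L_1$ achieves $\Lambda/\lambda\le4\sqrt m$.*

The proof is in Appendix B.5. For an imbalanced class, an unordered loss can barely distinguish a classifier near $1/2$ from its complement, unless it responds to exponentially small probabilities. The cross-entropy clipped at $\varepsilon$ is $1/\varepsilon$-Lipschitz, so its clipping level must decay exponentially in $m$. This is consistent with the levels, as small as $10^{-200}$, reported by Ma et al. (2026a). The unclipped cross-entropy is not Lipschitz, and we make no claim about it.

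### 3.4 An Efficient Training Procedure

Given $\boldsymbol g$, Eq. (2) takes $O(m)$ operations. For general $s$, precompute $\gamma_s(k)=\frac1\pi\int_0^\pi(1-\cos k\omega)w_s\,d\omega$. Then

$$\mathcal L_s=2\sum_lg_l\gamma_s(l-S)-\sum_{l,k}g_lg_k\gamma_s(l-k),$$

which takes $O(m\log m)$ operations by fast convolution. The rest of the PVC pipeline is unchanged.

Consider models $f_\theta(\boldsymbol x)=\langle\theta,\varphi(\boldsymbol x)\rangle$, where $\varphi$ maps into the unit ball of a Hilbert space. Let $\Theta$ be a closed convex set of diameter $D$ on which $f_\theta$ takes values in $[0,1]$, and let $\varepsilon_0=\inf_{\theta\in\Theta}\mathbb E|f_\theta-\eta|$. Starting anywhere in $\Theta$, run one pass of projected SGD on $\mathcal L_1$ over $n$ bags, with step size $D/(8m\sqrt n)$. Let $\hat f$ be chosen uniformly from the $n$ iterates at which gradients were evaluated.

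**Theorem 4.** *The output satisfies*

$$\mathbb E\Big[\tfrac12\mathcal E_1(\hat f)+2\sqrt m\,\|\hat f-\eta\|^2\Big]\le8m\Big(\frac D{\sqrt n}+\varepsilon_0\Big).\tag{11}$$

*Suppose also that bags are i.i.d., labels are deterministic, and $\varepsilon_0=0$. Then there is a universal constant $C$ such that, with probability at least $1-\delta$,*

$$\mathbb E_{\boldsymbol x}\,\hat f(1-\hat f)\ \le\ \mathbb E_{\boldsymbol x}|\hat f-\eta|\ \le\ \max\Big\{\frac1m,\ \frac{C\,mD^2}{\delta^2n}\Big\}.\tag{12}$$

The proof is in Appendix B.6. When $\varepsilon_0=0$, Eq. (11) bounds the instance-level squared error by $4D\sqrt{m/n}$. Eq. (12) limits the over-smoothing of the classifier that training returns. By comparison, the $\sqrt{m^3/n}$ bound of Ma et al. (2026a) concerns the bag-level risk of an exact empirical minimizer, although it allows more general bags and model classes.

## 4 EXAMPLES

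We report no experiments. The following two calculations show how the results apply.

### 4.1 A Spurious Minimum at Bag Size 64

Take the MSE, i.i.d. bags, and any $\eta$ with $\mathbb E\eta=1/10$, as in a balanced ten-class problem. For every $m\ge64$, there is a spurious local minimizer with

$$\|f^\dagger-\tfrac12\|^2\le2\sqrt m\,(0.86)^m<0.0011 .$$

The calculation concludes Appendix B.4. Thus the phenomenon in Theorem 2 occurs at bag sizes used in practice.

### 4.2 Bags That Are Only Exchangeable

Assumption 1 cannot be weakened to exchangeability. Let $m=2$, and let $\mathcal X$ consist of one positive and one negative point. A bag contains both points in random order with probability $1-2\epsilon$. Each of the two pure bags has probability $\epsilon$.

On a mixed bag, $\mathcal L_s$ vanishes only at $\eta$ and $1-\eta$. It is therefore bounded away from zero on a small circle around $1-\eta$. For small $\epsilon>0$, the risk on that circle exceeds the risk at its center, so a local minimizer lies inside. This minimizer is spurious because only $\eta$ has zero risk.

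## 5 CONCLUSION

The order of the proportional values leaves the global minimizer of PVC unchanged, but it determines whether the quadratic losses studied here have other local minima. Half a cumulative sum is necessary and sufficient to remove them. One full sum gives a loss that penalizes over-smoothing and that SGD provably minimizes. These guarantees concern convex classes of output functions. They do not exclude local minima introduced by the parameterization of a finite neural network.

## A RELATED WORK

Losses on the count distribution were studied by Kobayashi et al. (2022), Shukla et al. (2023), and Ma et al. (2026a). The consistency and estimation results in this line concern global minimizers. Ma et al. (2026b) match factorial moments instead, and prove results on minimizers and uniform convergence. They suggest class imbalance and roundoff in tiny probabilities as possible weaknesses of PVC, and Theorem 3 connects the two. The closest published analysis of the optimization problem that we know is Rosenman (2019). It shows that the logistic count log-likelihood is a difference of convex functions and is asymptotically concave at the true parameter. Theorem 1 is a global statement, for a different family of count losses.

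For i.i.d. bags, Li et al. (2024), Busa-Fekete et al. (2025), and Applebaum et al. (2025) obtain sharp or nearly sharp statistical rates, mainly through debiased instance-level losses. We do not claim to improve those rates. One can also preserve convexity of the population risk by adding a sufficiently small multiple of a smooth count loss to proportion matching. Theorem 1 requires no such dominant convex term.

Several ingredients are classical. The ranked probability score is due to Epstein (1969), and counting ties by one half is the mid-$p$ convention (Lancaster, 1961). Eq. (1) is a kernel score written through characteristic functions (Gneiting & Raftery, 2007; Székely & Rizzo, 2013). The idea that distances which ignore geometry give poor gradients is familiar from Arjovsky et al. (2017) and Bellemare et al. (2017). Hardt et al. (2018) established quasar-convexity in the frequency domain for linear dynamical systems. To our knowledge, Lemma 2, the threshold, and the exponential separation are new.

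Table 1: Comparison of losses under Assumption 1.

| Loss | Uses the order | Zero only at hard outputs | No spurious local minimum for any $m$ |
|---|---|---|---|
| PVC with MSE ($s=0$) | ✗ | ✓ | ✗ |
| $\mathcal L_s$ with $0<s<1/2$ | ✓ | ✓ | ✗ |
| $\mathcal L_s$ with $1/2\le s<3/2$ | ✓ | ✓ | ✓ |
| Squared proportion matching | ✓ | ✗ | ✓ |

## B PROOF

### B.1 Proof of Lemmas 1 and 2

*Lemma 1.* By independence,

$$F_k=\mathbb E\Big|\prod_{j\le k}\phi_f(\boldsymbol x_j)-\prod_{j\le k}\phi_\eta(\boldsymbol x_j)\Big|^2\ge0 .$$

Every factor has modulus at most one, and $|\phi_f-\phi_\eta|^2=c(f-\eta)^2\le\omega^2$. This gives the formula for $F_1$, and telescoping the products gives $F_k\le k^2\omega^2$.

The conditional mean of $e^{iS\omega}$ given $\mathbf B$ is $G_\eta(e^{i\omega})$. Hence

$$\mathbb E|G_f(e^{i\omega})-e^{iS\omega}|^2=F_m+\mathbb E|G_\eta(e^{i\omega})-e^{iS\omega}|^2 .$$

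Integrating against $w_s$ proves Eq. (4). □

*Lemma 2.* Since $\dot\phi_f=\phi_f-\phi_\eta$, we have

$$\dot Q=0,\qquad \dot\zeta=\zeta-Q,\qquad \dot P=2(P-\operatorname{Re}\zeta)=F_1+P-Q .$$

Therefore

$$\frac{\dot F_m}m=P^{m-1}(F_1+P-Q)-2\operatorname{Re}\big(\zeta^m-Q\zeta^{m-1}\big)=P^{m-1}F_1+F_m-QF_{m-1},$$

which is Eq. (5).

Put $\tau=\tan(\omega/2)$. Then $\tau c'=c$ and $\tau(1+\cos\omega)=\sin\omega$. Eq. (3) now gives

$$P-1=\tau P',\qquad Q-1=\tau Q',\qquad\zeta-1=\tau(\zeta'+i\mu).$$

Multiply these by $mP^{m-1}$, $mQ^{m-1}$, and $-2m\zeta^{m-1}$, respectively. Adding them and taking real parts proves Eq. (6). □

### B.2 Proof of Theorem 1

We first determine the sign of the drift term.

**Lemma 3.** *Let $u\ge0$ be nonincreasing on $(0,\pi)$, with $\omega u(\omega)$ integrable. Then $\mu\int_0^\pi u\operatorname{Im}\zeta^{k}\,d\omega\ge0$ for every integer $k\ge0$.*

*Proof.* We have

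$$\operatorname{Im}\zeta^k=\sum_{l\ge1}\big(\Pr(W_k=l)-\Pr(W_k=-l)\big)\sin l\omega .$$

Consider a path with $j+l$ upward steps and $j$ downward steps. Its probability exceeds that of its reflection by $(1-a-b)^{k-2j-l}(ab)^j(a^l-b^l)$. So each coefficient above, multiplied by $\mu=a-b$, is nonnegative.

It remains to check that $\int_0^\pi u\sin l\omega\,d\omega\ge0$. Split the integral at the multiples of $\pi/l$. The pieces alternate in sign, the first is nonnegative, and their absolute values are nonincreasing. □

**The inequality.** Each term of Eq. (8) is the average of its conditional version given $Z$, so we may assume i.i.d. bags. Along $f_t$, the function $F_m$ is a polynomial in $t$ of degree at most $2m$, bounded by $m^2\omega^2$ on $[0,1]$. Its coefficients are therefore $O(\omega^2)$. Since $s<3/2$, we may differentiate Eq. (4) under the integral:

$$\langle\nabla R_s(f),f-\eta\rangle=\frac1\pi\int_0^\pi\dot F_m\,w_s\,d\omega .$$

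We bound the three terms of Eq. (5) in turn.

Since $V\le1/4$, we have $P\ge\cos^2(\omega/2)$. By Lemma 1 and Eq. (7), the first term contributes at least $\lambda_{m,s}\|f-\eta\|^2$. The second term is nonnegative.

For the third term, put $u=w_s\tan(\omega/2)=\cot^{2s-1}(\omega/2)$. This function satisfies the hypotheses of Lemma 3, and

$$-u'=\Big(s-\frac12\Big)\frac{w_s}{\cos^2(\omega/2)}\ge\Big(s-\frac12\Big)w_s .$$

Eq. (6), Lemma 3, and integration by parts give

$$\int_0^\pi m(F_m-F_{m-1})w_s\ \ge\ \int_0^\pi F_m'u\ =\ \big[F_mu\big]_{0+}^{\pi-}-\int_0^\pi F_mu'\ \ge\ \Big(s-\frac12\Big)\int_0^\pi F_mw_s .$$

Here $F_mu=O(\omega^{3-2s})$ vanishes at $0$, and its limit at $\pi$ is nonnegative. This proves Eq. (8).

At a stationary point of a convex class containing $\eta$, the left side of Eq. (8) is nonpositive. Hence $\|f-\eta\|=0$.

**Optimality of $s-1/2$.** Let $\kappa=s-1/2\in(0,1)$. Take i.i.d. bags with deterministic, balanced labels, and let $f^{(t)}=\eta+t(1-2\eta)$ for $0<t\le1/2$. Then $a=b=t/2$, $V=t(1-t)$, and $V_0=0$. Lemma 1 gives

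$$\mathcal E_s(f^{(t)})=2H_m(t/2)-H_m(t(1-t)),\qquad H_m(v)=\frac1\pi\int_0^\pi\big(1-(1-cv)^m\big)w_s\,d\omega .$$

Substitute $\omega=\xi/\sqrt m$. For $v\le1/4$, the integrand of $m^{-\kappa}H_m(v)$ is dominated by the integrable function $\min(1,\xi^2)(2/\xi)^{2s}$. Thus

$$m^{-\kappa}H_m(v)\to\frac1\pi\int_0^\infty(1-e^{-v\xi^2})(2/\xi)^{2s}d\xi=K_sv^\kappa,\qquad K_s>0 .$$

It follows that

$$m^{-\kappa}\mathcal E_s(f^{(t)})\to K_s\,t^\kappa\big(2^{1-\kappa}-(1-t)^\kappa\big).$$

If $R_s$ were $\kappa'$-quasar-convex for every $m$, then $t^{-\kappa'}\mathcal E_s(f^{(t)})$ would be nondecreasing in $t$. The same would hold for the limit. Letting $t\to0$ forces $\kappa'\le\kappa$.

**Optimality of $\lambda_{m,s}$.** Take i.i.d. bags, $f\equiv1/2$, and a nonconstant $\eta$ with mean $1/2$. Then $\zeta=P=\cos^2(\omega/2)$, $\dot P=0$, and $\dot\zeta=-F_1$. So $\dot F_m=2mP^{m-1}F_1$, and the left side of Eq. (8) equals $2\lambda_{m,s}\|f-\eta\|^2$. □

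### B.3 Proof of Proposition 1

By conditioning on $Z$, we may again assume i.i.d. bags. The ranked probability score equals $\mathbb E|T-S|-\frac12\mathbb E|T-T'|$, where $T,T'$ are independent draws from $\boldsymbol g$. Writing $A(a,b)=\mathbb E|W_m|$, we obtain

$$R(f)=A(a,b)-\tfrac12A(V,V).$$

Let $r(a,b)=\Pr(W_{m-1}=0)$, and let $N$ be the number of nonzero steps of $W_m$. Differentiating the law of one step at a time gives

$$(\partial_a+\partial_b)A=2m\,r(a,b),$$

$$(a\partial_a+b\partial_b)A=m\,\mathbb E\big(|W_m|-|W_{m-1}|\big)=\mathbb E\big[|W_m|-N\,\mathbb I(W_m=0)\big].$$

The last equality follows by summing $|W_m|-|W_m-\xi_j|$ over the steps $\xi_j$. Since $\dot a=a-V_0$, $\dot b=b-V_0$, and $\dot V=2V-a-b$,

$$\dot R=\mathbb E\big[|W_m|-N\,\mathbb I(W_m=0)\big]-2mV_0\,r(a,b)-m(2V-a-b)\,r(V,V).$$

Put $v=(a+b)/2$, and replace $(a,b)$ by $(v,v)$ in this expression. The law of $N$ is unchanged. Given $N$, the ratio of the old to the new probability of $|W_m|=l$ is proportional to $(ab)^{(N-l)/2}(a^l+b^l)$, which is nondecreasing in $l$. The replacement therefore makes $|W_m|$ stochastically smaller given $N$. The same argument applies to $|W_{m-1}|$, so the replacement can only decrease the expression. With $r(v)=r(v,v)$, we get

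$$\dot R\ge2m\big[(v-V_0)\,r(v)+(v-V)\,r(V)\big].$$

The probability $r(v)=\frac1\pi\int_0^\pi(1-cv)^{m-1}d\omega$ is positive and nonincreasing on $[0,1/4]$. If $v>1/4$, the bracket is positive because $V,V_0\le1/4$. If $v\le1/4$, the identity $2v-V-V_0=\|f-\eta\|^2$ rewrites the bracket as

$$\|f-\eta\|^2\,r(v)+(V-v)\big(r(v)-r(V)\big)>0 .\qquad\square$$

### B.4 Proof of Theorem 2

Write $\|\cdot\|_Z$ for the conditional norm given $Z$. Let $p_0$ be the smallest probability of a value of $Z$, and let $\Delta>0$ be the smallest value of $|\mathbb E[\eta\mid Z]-\frac12|$. Let $\mathcal K$ be the set of classifiers $f=\frac12+h$ with $\|h\|\le\Delta\sqrt{p_0}/2$. On $\mathcal K$ we have $\|h\|_Z\le\Delta/2$, so $|\mu|\ge\Delta/2$ for each value of $Z$.

Since $s<1/2$, the weight $w_s$ is integrable. Put $\hat w(k)=\frac1\pi\int_0^\pi w_s\cos k\omega\,d\omega$. By Lemma 1, $R_s(f)=\text{const}+I(f)-2J(f)$, where

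$$I(f)=\mathbb E_Z\,\frac1\pi\int_0^\pi\big(\cos^2(\omega/2)+c\|h\|_Z^2\big)^mw_s\,d\omega,\qquad J(f)=\mathbb E\,\hat w(W_m).$$

**Existence of a minimizer on $\mathcal K$.** The set $\mathcal K$ is closed, bounded, and convex in $L^2$, so it is weakly compact. The functional $I$ is convex and continuous, hence weakly lower semicontinuous. The functional $J$ is a polynomial in the finitely many conditional values of $a$ and $b$. These are continuous affine functionals of $f$, so $J$ is weakly continuous. Thus $R_s$ has a minimizer $f^\dagger=\frac12+h^\dagger$ on $\mathcal K$.

**Location of the minimizer.** Keeping two terms of the binomial expansion gives $I(f)\ge I(\frac12)+\lambda_{m,s}\|h\|^2$. Since $R_s(f^\dagger)\le R_s(\frac12)$,

$$\lambda_{m,s}\|h^\dagger\|^2\le2J(f^\dagger)-2J(\tfrac12).\tag{13}$$

For $k\ge1$, split the integral defining $\hat w(k)$ at $1/k$. The weight is nonincreasing and at most $(2/\omega)^{2s}$. The second mean value theorem therefore gives

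$$\pi|\hat w(k)|\le\int_0^{1/k}w_s\,d\omega+\frac{2w_s(1/k)}k=O(k^{2s-1}).$$

On $\mathcal K$, Hoeffding's inequality gives $\Pr(|W_m|\le m\Delta/4\mid Z)\le e^{-m\Delta^2/32}$. Since $\hat w$ is even and bounded, $\sup_{\mathcal K}|J|=O(m^{2s-1})$. Eqs. (7) and (13) now give $\|h^\dagger\|^2=O(m^{s-1/2})$.

For large $m$, the norm constraint defining $\mathcal K$ is inactive at $f^\dagger$. Hence $f^\dagger$ is a local minimizer among all classifiers. It is spurious: zero excess risk would force the predicted and true count distributions to agree almost surely, and hence $\mu=0$. □

**The calculation in Section 4.1.** Here $s=0$, so $J(f)=\Pr(W_m=0)\ge0$. Repeat the argument on the ball $\|h\|\le0.05$. On this ball, $a\ge0.4$ and $b\le0.05+0.05\sqrt{0.1}<0.066$. Chernoff's bound gives

$$J(f)\le\big(1-(\sqrt a-\sqrt b)^2\big)^m\le0.86^m .$$

By Eq. (13), $\|h^\dagger\|^2\le2\sqrt m\,(0.86)^m$. For $m\ge64$, this is below $0.0011<0.05^2$, so the constraint is inactive. The minimizer is spurious because $a\ne b$.

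### B.5 Proof of Theorem 3

Let $\boldsymbol g$ be the count distribution of $f$. The count distribution of $1-f$ is its reversal. Invariance under reversal shows that the loss of $1-f$ equals $\mathcal L(\boldsymbol g,m-S)$.

Let $\tilde{\boldsymbol g}$ be $\boldsymbol g$ with coordinates $S$ and $m-S$ exchanged. Invariance under this exchange gives $\mathcal L(\boldsymbol g,m-S)=\mathcal L(\tilde{\boldsymbol g},S)$. Since $\|\boldsymbol g-\tilde{\boldsymbol g}\|_1=2|g_S-g_{m-S}|$,

$$|R(f)-R(1-f)|\le2\Lambda\,\mathbb E|g_S-g_{m-S}| .\tag{14}$$

Hoeffding's inequality gives $\mathbb Eg_S=\Pr(W_m=0)\le e^{-m\mu^2/2}$. The same bound applied to $1-f$ controls $\mathbb Eg_{m-S}$. This proves Eq. (10).

Now take $\eta\equiv0$ and $f\equiv\frac12+\epsilon$, and choose $t$ so that $f_t=1-f$. Eqs. (9) and (14) give

$$\lambda\epsilon\le2\Lambda\big((\tfrac12+\epsilon)^m-(\tfrac12-\epsilon)^m\big).$$

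Dividing by $\epsilon$ and letting $\epsilon\to0$ yields $\lambda\le8m\Lambda2^{-m}$.

For $\mathcal L_1$, probability vectors satisfy $|M_l(\boldsymbol g)-M_l(\boldsymbol g')|\le\frac12\|\boldsymbol g-\boldsymbol g'\|_1$. By Eq. (2), we may take $\Lambda=4(m+1)$. Theorem 1 applied at $f_t$ gives $\frac d{dt}R_1(f_t)\ge2\sqrt m\,t\|f-\eta\|^2$. Integrating proves Eq. (9) with $\lambda=2\sqrt m$, so $\Lambda/\lambda\le4\sqrt m$. □

### B.6 Proof of Theorem 4

**The general bound.** Let $\boldsymbol g^{(j)}$ be the count distribution with instance $j$ removed. The derivative of $M_l(\boldsymbol g)$ in the $j$-th output is $-\frac12(g^{(j)}_l+g^{(j)}_{l-1})$. The absolute values of these derivatives sum to one over $l$. By Eq. (2), each output derivative of $\mathcal L_1$ is therefore at most $8$ in absolute value. So the stochastic gradient $\boldsymbol v_i$ at the iterate $\theta_i$ has norm at most $8m$.

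We use the argument of Zinkevich (2003). With step size $\rho=D/(8m\sqrt n)$, nonexpansiveness of the projection gives, for every $\theta\in\Theta$,

$$\|\theta_{i+1}-\theta\|^2\le\|\theta_i-\theta\|^2-2\rho\langle\boldsymbol v_i,\theta_i-\theta\rangle+64m^2\rho^2 .$$

Summing yields $\frac1n\sum_i\langle\boldsymbol v_i,\theta_i-\theta\rangle\le8mD/\sqrt n$. The bound on output derivatives also gives

$$\mathbb E\big[\langle\boldsymbol v_i,\theta_i-\theta\rangle\mid\theta_i\big]\ge\langle\nabla R_1(f_{\theta_i}),f_{\theta_i}-\eta\rangle-8m\,\mathbb E|f_\theta-\eta| .$$

Apply Theorem 1 with $s=1$, average over $i$, and take the infimum over $\theta$. This proves Eq. (11).

**Deterministic labels.** We use the following lower bound on the excess risk.

**Lemma 4.** *Suppose that bags are i.i.d. and labels are deterministic. Let $\ell=\mathbb E|f-\eta|$. If $m\ell\ge1$, then $\mathcal E_1(f)\ge c_0\sqrt{m\ell}$ for a universal constant $c_0>0$.*

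*Proof.* By Theorem 1, $\mathcal E_1(f)\ge\mathcal E_1((f+\eta)/2)$. We compute $\zeta$ and $F_m$ for this midpoint.

A step of the corresponding walk is nonzero with probability $\ell/2$. Two independent steps $\xi,\xi'$ therefore differ by exactly one with probability $\ell(1-\ell/2)\ge\ell/2$. Consequently,

$$|\zeta|^2=\mathbb E\cos\big(\omega(\xi-\xi')\big)\le1-\ell\sin^2(\omega/2)\le e^{-\ell\omega^2/\pi^2}.$$

Deterministic labels give $Q=1$, and the Cauchy–Schwarz inequality gives $P\ge|\zeta|^2$. Hence $F_m\ge(1-|\zeta|^m)^2$.

Let $\omega_0=(m\ell)^{-1/2}\le1$. On $[\omega_0/2,\omega_0]$, we have $F_m\ge(1-e^{-1/(8\pi^2)})^2$ and $w_1\ge\omega_0^{-2}$. Restricting Eq. (4) to this interval proves the lemma. □

By Eq. (11) and Markov's inequality, $\mathcal E_1(\hat f)\le16mD/(\delta\sqrt n)$ with probability at least $1-\delta$. Lemma 4 then gives the second inequality in Eq. (12), with $C=256/c_0^2$. The first inequality holds pointwise, because $f(1-f)\le|f-\eta|$ whenever $\eta\in\{0,1\}$. □
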